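# Near-Optimal Multi-Robot Information Gathering from Constant-Depth Neighborhoods via Virtual Anchors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that robots in a mesh network can coordinate linearized pose-graph active SLAM within the optimal factor $1-1/\mathrm e-\epsilon$, while each robot hears only from robots a constant number of steps away in the sensing graph. The constant does not depend on the team size, the topology, or the signal-to-noise ratios. Earlier neighbor-only guarantees rest on 2nd-order submodularity, which mutual information lacks, and we prove that their conclusion fails. With $n$ robots and neighborhoods of depth $r$, the Resource-Aware distributed Greedy algorithm can collect only an $O(n^{-1/(2r)})$ fraction of the optimum, although every robot's observations are independent of those of its non-neighbors. For every network, we also determine the best ratio attainable from local evaluations of mutual information. Our algorithm avoids this barrier by scoring actions as if a small random fraction of the landmarks were known exactly. For arbitrary sensors whose measurements each involve at most $s$ landmarks, a variant attains $(1-1/\mathrm e-\epsilon)/s$ at depth one. A polynomial loss in $s$ is unavoidable for such algorithms at every fixed depth.

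## I. Introduction

Robot teams that map, survey, or track often choose their actions by maximizing the mutual information between their measurements and the environment [1]. This objective is submodular, so greedy methods are near-optimal. However, they require each robot to learn about the whole team, which is slow over a mesh network.

Xu, Garimella, and Tzoumas [2] proposed that each robot use information about its neighbors only. For an objective $f$ with curvature $\kappa_f$, their Resource-Aware distributed Greedy algorithm (RAG) guarantees

$$f(A^{\sf RAG})\ \ge\ \frac1{1+\kappa_f}\Big[{\sf OPT}-\kappa_f\sum_i{\sf coin}_{f,i}\Big],\tag{1}$$

where ${\sf coin}_{f,i}$ is the overlap of robot $i$'s action with the actions of its non-neighbors. Thus, if non-neighbors collect independent information, RAG attains at least $1/2$.

But (1) assumes that $f$ is 2nd-order submodular, that is, that overlaps shrink under conditioning. Area coverage has this property, and mutual information in general does not. For example, two relative measurements on opposite sides of a loop are independent, and they become dependent once the rest of the loop is measured. For such tasks, [2] gives only the ratio $1-\kappa_f$, which vanishes when some action can be redundant. This leaves open whether the SLAM tasks that motivate [2] can be coordinated from local information.

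**Contributions.** We show that they can, provided the robots do not score actions by the true objective. We assume throughout that the landmarks have independent priors. A network has *depth* $r$ if each robot hears from all robots within $r$ steps, where one step joins two robots that can observe a common landmark.

- *Optimal ratio at constant depth.* Our algorithm, Anchored Distributed Greedy (ADG), attains $1-1/\mathrm e-\epsilon$ for Gaussian relative measurements and linearized pose graphs (Theorem 1). For isotropic noise, the depth is $O(\epsilon^{-1}\log(2/\epsilon))$. Each robot broadcasts only $\lceil1/\epsilon\rceil$ of its own actions. The key step is a screening theorem for Laplacian log-determinants that holds for all graphs, weights, and measurement orders (Theorem 2).
- *Arbitrary sensors at depth one.* If each measurement involves at most $s$ landmarks, ADG attains $(1-1/\mathrm e-\epsilon)/s$ with no assumption of linearity or Gaussianity. At any fixed depth, algorithms of its kind must lose a power of $s$ (Theorem 3).
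- *Limits of the true objective.* We characterize, for every network, the best ratio attainable from local evaluations of mutual information (Theorem 4). In the worst case it is $n^{-\Theta(1/r)}$ at depth $r$, even though all ${\sf coin}$ terms are zero. RAG suffers this loss on the very tasks where ADG is optimal (Theorem 5).

**Organization.** Section II reviews related work, and Sections III and IV give the problem and the algorithm. Section V states the guarantees, whose proofs are in the appendices. Section VI bounds the decision time.

## II. Related Work

*a) Coordination with global information.* Sequential Greedy attains $1/2$ [3]. Continuous greedy attains $1-1/\mathrm e$ [4] and has consensus-based implementations [5], [6]. All of these use information about the entire team. Khosoussi et al. [7] give centralized guarantees for pose-graph design with a Laplacian log-determinant objective.

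*b) Coordination with local information.* The task-agnostic bounds of [8], [9] decay with the team size on bounded-degree networks. The overlap-based bounds of [2], [10], and the recent network co-design framework [11], assume 2nd-order submodularity. Corah and Michael [12] treat mutual information that is a sum over independent targets, which is our case $s=1$. Krause et al. [13] exploit spatial locality through metric decompositions in centralized sensor placement. We know of no earlier constant-depth, constant-ratio guarantee for coupled landmarks on arbitrary sensing graphs.

*c) Locality of Gaussian inference.* Conditioning each observation on nearby ones only is Vecchia's approximation [14]. Classical decay bounds for inverses of sparse matrices depend on the condition number of the whole matrix [15], and hence on the signal-to-noise ratio. The logarithm of the number of spanning trees of an unweighted graph can be estimated locally [16], [17]. Theorem 2 allows arbitrary matrix weights of bounded anisotropy, has multiplicative error, and controls marginal gains in any order, as greedy selection requires.

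*d) Techniques we build on.* Revealing random variables to weaken correlations is known as pinning [18]. The selection loop of ADG is TabularGreedy [19]. We use the fractional Shearer inequality [20], a relative of erasure entropy [21], electrical flows [22], and ball growing [23]. Our hard instances draw on the Ornstein–Weiss parity example [24] and the monomial count behind lifted codes [25].

## III. Resource-Aware Distributed Information Gathering

We use the notation:

- $\mathcal N$ is the set of robots, and $n=|\mathcal N|$;
- $\mathcal V_i$ is robot $i$'s finite action set;
- $S_C$ is the part of an action set $S$ that belongs to the robots in $C$;
- $g(a\,|\,S)=g(S\cup\{a\})-g(S)$ for any set function $g$, and likewise with a set in place of $a$.

**Environment and sensors.** A finite set $\mathcal X$ of *landmarks* (poses, targets, or map cells) has independent random states $X=(X_x)_{x\in\mathcal X}$. A measurement $e$ has a *scope* $\partial e\subseteq\mathcal X$. Its outcome $Y_e$ is a function of $X_{\partial e}$ and of its own independent noise.

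An action is a finite set of measurements, and different actions are disjoint sets. We identify a set of actions with its union. The scope of the task is $s=\max_e|\partial e|$. For example, range, bearing, and relative-pose measurements have $s=2$, however many of them a trajectory collects.

**Objective function.** The objective is $f(S)=I(X;Y_S)$, assumed finite. We write ${\sf OPT}$ for its maximum over joint actions, which contain one action per robot.

**Sensing graph and communication network.** Robot $i$ has a *footprint* $L_i\subseteq\mathcal X$ that contains the scopes of all its measurements, and $L(C)=\bigcup_{i\in C}L_i$. The *sensing graph* $\Gamma$ joins robots whose footprints intersect.

Robot $i$ hears from a set $\mathcal N_i$ of neighbors, and its *view* is $\mathcal N_i\cup\{i\}$. The footprints and neighborhoods form the *layout*. In the *depth-$r$ network*, $\mathcal N_i$ consists of the other robots within distance $r$ in $\Gamma$. For $r\ge1$, robot $i$'s measurements are independent of those of all its non-neighbors. Hence ${\sf coin}_{f,i}=0$ for every joint action.

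**Definition 1 (Relative Gaussian Task).** A task is *relative Gaussian with anisotropy $\chi$* if:

- each $X_x\in\mathbb R^D$ is Gaussian with precision matrix $Q_x\succ0$;
- each measurement is $Y_e=X_u-X_v+\text{noise}$, where $u\ne v$ and the noise is Gaussian with precision $W_e\succ0$;
- each individual $Q_x$ and $W_e$ has condition number at most $\chi$.

The magnitudes of these matrices are unrestricted. In particular, $\chi=1$ whenever $D=1$.

**Definition 2 (Pose-Graph Task).** The landmarks are poses with nominal values $T_x\in SE(3)$, and $X_x\in\mathbb R^6$ is the world-frame perturbation. Linearized relative-pose measurements take the form in Definition 1, with

$$W_e={\rm Ad}(T_v^{-1})^\top\Omega_e\,{\rm Ad}(T_v^{-1}),\qquad Q_x={\rm Ad}(T_x^{-1})^\top\Omega_x\,{\rm Ad}(T_x^{-1}).$$

The task has parameters $(\chi_0,\lambda)$, with $\lambda>0$, if the body-frame precisions $\Omega_e,\Omega_x$ have condition number at most $\chi_0$, and the two poses in each measurement are at most $\lambda$ apart. The workspace may be arbitrarily large.

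**Problem 1.** Select a joint action $A$ that maximizes $f(A)$, with each robot having access only to the actions of the robots in its view.

## IV. Anchored Distributed Greedy (ADG) Algorithm

### A. Virtual Anchors

For $P\subseteq\mathcal X$, let

$$f_P(S)=I(X;Y_S\,|\,X_P).$$

This is the objective as it would be if the landmarks in $P$, the *anchors*, were known exactly. For a Gaussian task, it is computed by deleting the anchors' rows and columns from the information matrix. ADG uses one of two scoring functions:

$$g_p(S)=\mathbb E_P[f_P(S)],\qquad h(S)=\sum_{x\in\mathcal X}f_{\mathcal X\setminus\{x\}}(S).$$

In $g_p$, each landmark lies in $P$ independently with probability $p$. The anchors exist only in the robots' computations, and the robots need not agree on them.

### B. The Algorithm

ADG runs on a depth-$r$ network. Each robot has an integer label, and neighbors have different labels.

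> **Algorithm 1: ADG for robot $i$**
>
> **Input:** $\mathcal V_i$, $\mathcal N_i$, a number of passes $K$, and $g\in\{g_p,h\}$.
>
> For $k=1,\dots,K$:
> 1. Wait until each neighbor with a smaller label has sent $k$ proposals, and each other neighbor has sent $k-1$.
> 2. Define the random set $R=\{a_{j,k_j}: j\in\mathcal N_i,\ a_{j,k_j}\text{ has been received}\}$, where the $k_j$ are independent and uniform on $\{1,\dots,K\}$.
> 3. Broadcast a proposal $a_{i,k}\in\arg\max_{a\in\mathcal V_i}\mathbb E[g(a\,|\,R)]$.
>
> **Output:** one of $a_{i,1},\dots,a_{i,K}$, chosen uniformly and independently of the other robots.

Section VI replaces the expectations by sample averages.

### C. Comparison to RAG

A measurement that closes a long, precisely measured loop is nearly redundant. RAG sees only part of the loop and credits the measurement in full. With anchors, both ends of the measurement are likely to be tied to nearby known landmarks, so the redundancy becomes visible locally. To compare the two approaches, we classify algorithms by what they may evaluate.

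**Definition 3 (Local Algorithms).** Consider a possibly randomized algorithm that knows the layout and the names of the actions. It is *value-local* if it learns about the task only by querying $f(S)$, where all actions in $S$ belong to robots in a single view. It is *anchor-local* if it may query $f_P(S)$ for such $S$ and any $P$. A query is *feasible* if $S$ has at most one action per robot.

We do not limit computation or the sharing of query answers. RAG is value-local, ADG is anchor-local, and both make only feasible queries.

## V. Approximation Guarantees: Anchored vs. True Objective

The *ratio* of an algorithm on a class of tasks is the infimum of $\mathbb E f(A)/{\sf OPT}$ over the class.

### A. The Optimal Ratio at Constant Depth

Given $\epsilon\in(0,1)$ and $\chi\ge1$, set

$$\eta=\frac{\epsilon}{12},\quad p=2\eta-\eta^2,\quad H=\Big\lceil\frac1\eta\ln\frac{48\chi^2}{\eta^3}\Big\rceil,\quad J=1+\Big\lfloor\frac{\chi-1}\eta\Big\rfloor,\quad r=JH.\tag{2}$$

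**Theorem 1 (Constant Depth Suffices).** *On every relative Gaussian task with anisotropy $\chi$, ADG with $g=g_p$ and $K=\lceil1/\epsilon\rceil$ on the depth-$r$ network satisfies*

$$\mathbb E f(A)\ \ge\ (1-1/\mathrm e-\epsilon)\,{\sf OPT}.$$

*The same holds on every pose-graph task with parameters $(\chi_0,\lambda)$, upon setting $\chi=\chi_0(1+12\lambda/\eta)^4$ in (2).*

Thus $r=O(\chi\epsilon^{-2}\log(2\chi/\epsilon))$ in general, and $r=O(\epsilon^{-1}\log(2/\epsilon))$ for $\chi=1$.

**Remark 1 (Optimality).** Exceeding $1-1/\mathrm e$ by a constant is NP-hard, even centrally and for $D=1$. Take a maximum-coverage instance with budget $n$. Represent each element by two landmarks with unit priors, and let each robot's actions measure the pairs in one set, with precision $w$. An element covered $k\le n$ times contributes $\frac12\ln(1+2wk)$. For $w\ge n^{1/\xi}$, the objective is therefore within a factor $1+\xi$ of a multiple of the coverage, and Feige's hardness bound [26] applies.

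**Remark 2 (An Existing Map).** Suppose measurements $E_0$ have already been collected, so that the current belief is correlated. Let each be held by a robot whose footprint contains its scope, and shared with that robot's neighbors. If each robot conditions its scores on the part of $E_0$ it knows, then for every joint action $O$,

$$\mathbb E f(A\,|\,E_0)\ \ge\ (1-1/\mathrm e)\,f(O\,|\,E_0)-\epsilon\, f(O\cup E_0).$$

To state the result behind Theorem 1, regard a set $E$ of relative measurements as a multigraph on $\mathcal X$. Let $B_r(e,E)$ be the set of edges of $E$ with an endpoint at distance less than $r$ from $\partial e$ in this multigraph.

**Theorem 2 (Screening by Anchors).** *For every relative Gaussian task with anisotropy $\chi$, and with the parameters in (2), there is a function $\Phi$ on sets of measurements such that, for all $E$ and $e\notin E$,*

$$f(E)\le\Phi(E)\le(1+4\eta)f(E),\qquad g_p\big(e\,|\,B_r(e,E)\big)\le\Phi(e\,|\,E).$$

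Together with Lemma 1 in Appendix I, this shows that in any order of the measurements, the local anchored gains add up to between $(1-2\eta)f(E)$ and $(1+4\eta)f(E)$.

### B. Arbitrary Sensors

**Theorem 3 (The Cost of the Scope).**

*(i) On every task of scope $s$, ADG with $g=h$ and $K=\lceil1/\epsilon\rceil$ on the depth-one network has ratio at least $(1-1/\mathrm e-\epsilon)/s$.*

*(ii) For every $r\ge1$ there is $c_r>0$ with the following property. For infinitely many $s$, there is a depth-$r$ layout on which every anchor-local algorithm has ratio at most $3s^{-c_r}$ on tasks of scope $s$.*

### C. The Limits of the True Objective

**Definition 4 (Landmark Load).** Let $\mathcal C$ be a family of robot sets that is closed under subsets and contains all singletons. Its *load* is

$$\min\Big\{\max_{x\in\mathcal X}\sum_{C:\,x\in L(C)}y_C\ :\ y\in\mathbb R_{\ge0}^{\mathcal C},\ \ \sum_{C\ni i}y_C=1\ \text{ for all } i\Big\}.$$

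We write $\rho$ for the load of the subsets of views, and $\bar\rho\ge\rho$ for the load of the sets of mutual neighbors.

The load measures how many separately coordinated groups must share a landmark. It depends on the layout only.

**Theorem 4 (Cost of Decentralization).** *Fix any layout, possibly directed or disconnected, in which each footprint has a landmark that lies in no other footprint. Over all tasks on this layout:*

*(i) the best ratio of a value-local algorithm with feasible queries is exactly $1/\rho$;*

*(ii) the best ratio of any value-local algorithm lies between $1/(5\sqrt\rho)$ and $2/\sqrt\rho$;*

*(iii) RAG has ratio at least $1/(1+\bar\rho)$.*

**Example 1.** Suppose robots in the plane sense within range $r_s$ and communicate with all robots within range $r_c$. The robots in a cell of a randomly shifted grid of side $r_c/\sqrt2$ are mutual neighbors. Counting the cells that meet a disc of radius $r_s$ gives $\bar\rho\le(1+2\sqrt2\,r_s/r_c)^2$. So RAG has a constant ratio on such networks when $r_c=\Omega(r_s)$, for any sensors and any robot density.

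**Theorem 5 (Independence Is Not Enough).** *Every depth-$r$ layout has $\rho\le n^{1/(r+1)}$. Conversely, for all $n$ and $r\ge1$, the following hold on depth-$r$ networks, with absolute constants.*

*(i) On tasks of scope two, every value-local algorithm has ratio $O(n^{-1/(4r)})$, and ratio $O(n^{-1/(2r)})$ if its queries are feasible.*

*(ii) On relative Gaussian tasks with $D=1$, RAG has ratio $O(n^{-1/(2r)})$. The bounds in (i) also hold on these tasks if query answers are accurate only up to a factor $1\pm\xi$, for any $\xi>0$.*

Hence (1) fails for mutual information by a polynomial factor. RAG needs depth $\Omega(\log n)$ for any constant ratio on the tasks of Theorem 1.

### D. Comparison to the State of the Art

| Method | Objective | Information used | Ratio |
|---|---|---|---|
| Sequential Greedy [3] | submodular | all earlier robots | $1/2$ |
| Consensus methods [5], [6] | submodular | all robots | $1-1/\mathrm e-\epsilon$ |
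| RAG [2] | 2nd-order submodular | depth 1 | $1/2$ |
| RAG (Theorem 5) | relative Gaussian | depth $r$ | $O(n^{-1/(2r)})$ |
| **ADG** | any sensors of scope $s$ | depth 1 | $(1-1/\mathrm e-\epsilon)/s$ |
| **ADG** | relative Gaussian, pose graph | constant depth | $1-1/\mathrm e-\epsilon$ |

## VI. Decision Time Analysis

Let $\Delta=\max_i|\mathcal N_i|$ and $m=\max_i|\mathcal V_i|$. Let $\tau_c$ be the time to transmit one action, and $\tau_f$ the time to evaluate one gain $f_P(a\,|\,R)$ or $h(a\,|\,R)$.

**Theorem 6 (Decision Time of ADG).** *Replace each score by an average over $T=\lceil2(\Delta+1)^2\epsilon^{-2}\ln(2m)\rceil$ fresh samples of $R$ and $P$. The ratios in Theorems 1 and 3(i) then drop by at most $\epsilon$. With labels in $\{1,\dots,\Delta+1\}$, ADG terminates within time $K(\Delta+1)(\tau_c+mT\tau_f)$.*

*Proof.* Robots with equal labels act in parallel, which gives the time bound.

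Let $\alpha$ and $\beta\ge1$ be the constants with which we apply Lemma 2 in Appendix I, and let $b_i=\max_{a\in\mathcal V_i}f(a)$. Each sampled gain lies in $[0,\beta b_i]$ by Lemma 1. By Hoeffding's lemma and the sub-Gaussian maximal inequality, a proposal's true score falls short of the best score by at most

$$2\beta b_i\sqrt{\ln(2m)/(2T)}\ \le\ \beta b_i\epsilon/(\Delta+1)$$

in expectation. Each landmark lies in at most $\Delta+1$ footprints, so Lemma 1(b) gives $\sum_ib_i\le(\Delta+1){\sf OPT}$. Thus the recursion (3) holds in expectation with $\alpha-\beta\epsilon$ in place of $\alpha$. ∎

Such labels can be computed in $O(\Delta+\log^*n)$ rounds [27], without transmitting any action.

## VII. Summary and Concluding Remarks

Independence from non-neighbors does not make local evaluations of mutual information reliable. Virtual anchors restore the centralized guarantee for linearized pose-graph SLAM at constant depth, and they give a constant ratio at depth one for all pairwise sensors.

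The results have limits. The constants in (2) are large and not optimized, and $\Delta$ can grow exponentially with $r$ on expanding sensing graphs. We report no experiments. Correlated priors are covered only through Remark 2. Two questions remain open: the exact power of $s$ in Theorem 3, and whether constant depth gives $1-1/\mathrm e-\epsilon$ for rank-deficient Gaussian measurements, such as range-only ones.

## Appendix I

We first prove two lemmas used throughout.

**Lemma 1.** *For every task and every set $E$ of measurements:*

*(a) For $e\notin E$, the gain $f_P(e\,|\,E)$ is nonnegative and non-increasing in both $E$ and $P$. Hence $f$, $f_P$, $g_p$, and $h$ are normalized, non-decreasing, and submodular.*

*(b) Let sets $U_l\subseteq\mathcal X$ have weights $y_l\ge0$, with total weight at most $\varrho$ on each landmark. Then $\sum_ly_lI(X_{U_l};Y_E)\le\varrho f(E)$. If $E_l\subseteq E$ has all its scopes in $U_l$, then also $\sum_ly_lf(E_l)\le\varrho f(E)$.*

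*(c) $(1-p)f\le g_p\le f$ and $f\le h\le sf$.*

*Proof.* (a) Put $Z=(X_P,Y_E)$. Given $X$, the outcome $Y_e$ is independent of $Z$. So

$$f_P(e\,|\,E)=I(X;Y_e\,|\,Z)=I(X;Y_e)-I(Z;Y_e),$$

which cannot increase when $Z$ is enlarged.

(b) Order the landmarks and put $\pi_x=I(X_x;Y_E,X_{<x})$. The chain rule and independence give $\sum_x\pi_x=f(E)$ and

$$I(X_U;Y_E)=\sum_{x\in U}I\big(X_x;Y_E,X_{\{y\in U:\,y<x\}}\big)\le\sum_{x\in U}\pi_x.$$

Summing with weights proves the first claim. The second follows from $f(E_l)=I(X_{U_l};Y_{E_l})\le I(X_{U_l};Y_E)$.

(c) We have $f_P(E)=f(E)-I(X_P;Y_E)$, and (b) gives $\mathbb E I(X_P;Y_E)\le pf(E)$. Next,

$$h(E)=\sum_xI(X_x;Y_E,X_{\mathcal X\setminus\{x\}})\ge\sum_x\pi_x=f(E).$$

Finally, $f_{\mathcal X\setminus\{x\}}(e\,|\,E)$ is zero if $x\notin\partial e$, and at most $f(e\,|\,E)$ otherwise. So $h(e\,|\,E)\le sf(e\,|\,E)$, and telescoping gives $h\le sf$. ∎

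Let $\gamma_K=1-(1+1/K)^{-K}$. Since $(1+1/K)^{K}\le\mathrm e\le(1+1/K)^{K+1}$,

$$1-1/\mathrm e-1/(\mathrm eK)\ \le\ \gamma_K\ \le\ 1-1/\mathrm e.$$

**Lemma 2.** *Suppose a set function $\Phi$ satisfies:*

*(C1) $\alpha f\le g\le\Phi\le\beta f$;*

*(C2) $g(a\,|\,S_{\mathcal N_i})\le\Phi(a\,|\,S)$ whenever $a\in\mathcal V_i$ and $S$ has no action of robot $i$.*

*Then ADG satisfies $\mathbb E f(A)\ge(\alpha/\beta)\gamma_K{\sf OPT}$.*

*Proof.* Order all proposals by pass, then by label, then by robot index. When robot $i$ proposes $a_{i,k}$, it has received exactly its neighbors' earlier proposals.

Let $k_j$ be robot $j$'s final random index, and put $S^k=\{a_{j,k_j}:k_j\le k\}$ and $\phi_k=\mathbb E\Phi(S^k)$. Let $S^{i,k}\subseteq S^k$ consist of those $a_{j,k_j}$ with $j\ne i$ whose proposals precede $a_{i,k}$. The event $k_i=k$ has probability $1/K$, is independent of $S^{i,k}$, and excludes robot $i$'s other proposals. Thus, for an optimal joint action $O=\{o_i\}$,

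$$\begin{aligned}K(\phi_k-\phi_{k-1})&=\sum_i\mathbb E\,\Phi(a_{i,k}\,|\,S^{i,k})\ \ge\ \sum_i\mathbb E\,g(a_{i,k}\,|\,S^{i,k}_{\mathcal N_i})\\&\ge\sum_i\mathbb E\,g(o_i\,|\,S^{i,k}_{\mathcal N_i})\ \ge\ \sum_i\mathbb E\,g(o_i\,|\,S^k)\\&\ge g(O)-\mathbb E\,g(S^k)\ \ge\ \alpha\,{\sf OPT}-\phi_k.\end{aligned}\tag{3}$$

The inequalities use, in order, (C2), the greedy choice, submodularity, submodularity with monotonicity, and (C1). Iterating gives

$$\phi_K\ge\gamma_K\,\alpha\,{\sf OPT}+(1-\gamma_K)\phi_0.\tag{4}$$

Finally, $\phi_0=0$ and $\phi_K\le\beta\,\mathbb E f(A)$. ∎

## Appendix II

### a) Proof of Theorem 2

We express marginal gains through electrical flows. We then cut the optimal flow at one set of anchors, and reroute the small leftover through a second set. Write $P=P_1\cup P_2$, where $P_1$ and $P_2$ are independent, and each contains every landmark independently with probability $\eta$. Put

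$$\delta=4(1-\eta)^H\le\frac{\eta^3}{12\chi^2}.$$

**Step 1: gains and flows.** Fix $E$, a measurement $e\notin E$ with endpoints $u,v$, and $t\in(0,1]$. Form a network on $\mathcal X\cup\{\bot\}$ with:

- the edges of $E$, with their precision matrices;
- the edge $e$, with matrix $tW_e$;
- an edge $x\bot$ with matrix $Q_x$, for each landmark $x$.

Write $\hat W_c$ for the matrix of edge $c$, and orient the edges arbitrarily. A *$(P,z)$-flow* assigns a vector $\theta_c\in\mathbb R^D$ to each edge so that the net outflow at each landmark $x\notin P$ is $(\mathbf 1_{x=u}-\mathbf 1_{x=v})z$. Its energy is $\mathcal E(\theta)=\sum_c\theta_c^\top\hat W_c^{-1}\theta_c$.

Let $R_t$ be the covariance of $X_u-X_v$ given the measurements in this network. Let $\tilde R_t$ be its covariance given $X_P$, the scaled measurement $e$, and $B_r(e,E)$ only. We use Thomson's principle,

$$b^\top(M^\top\hat WM)^{-1}b=\min\{\theta^\top\hat W^{-1}\theta:M^\top\theta=b\},$$

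where $M$ is the block incidence matrix restricted to the unanchored landmarks. It shows that $z^\top R_tz$ is the least energy of an $(\emptyset,z)$-flow. Likewise, $z^\top\tilde R_tz$ is the least energy of a $(P,z)$-flow that avoids $E\setminus B_r(e,E)$. Differentiating the log-determinants in $t$ gives

$$f(e\,|\,E)=\frac12\int_0^1{\rm tr}(W_eR_t)\,dt,\qquad f_P\big(e\,|\,B_r(e,E)\big)=\frac12\int_0^1{\rm tr}(W_e\tilde R_t)\,dt.\tag{5}$$

**Step 2: cutting the flow.** Fix $z$, and let $\theta$ be the optimal $(\emptyset,z)$-flow. Let $d(x)$ be the distance from $\{u,v\}$ to $x$ in the multigraph $E$. The *level* of an edge is the least value of $d$ on its landmark endpoints.

Choose $k\in\{0,\dots,J-1\}$ such that the edges with level in $[kH,(k+1)H)$ carry energy at most $\mathcal E(\theta)/J$. Call these *band* edges. Call edges of lower level *inner*, and edges of higher level *outer*.

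For each coordinate $j$, decompose the scalar flow $(\theta_{c,j})_c$ into positively weighted simple cycles and simple paths between $u$ and $v$. Each of them traverses its edges in the direction of the scalar flow, and the path weights sum to $|z_j|$. None of these choices depends on $P$.

Cut every path and cycle into *pieces* at its vertices in $P_1\cup\{\bot\}$. An uncut cycle is one piece. Then:

- discard every piece that contains an outer edge;
- if the first or last piece of a path contains an outer edge, discard both of them.

Let $\theta'$ be the weighted sum of the remaining pieces. It vanishes on outer edges. Pieces end only in $P_1\cup\{\bot\}$ or at the ends of paths, and the two end pieces of a path are kept or discarded together. So $\theta'$ is a $(P_1,z-z')$-flow, where

$$\theta'_{c,j}=(1-\varphi_{c,j})\theta_{c,j},\qquad z'_j=\varphi_jz_j,$$

and $\varphi_{c,j},\varphi_j\in[0,1]$ are the discarded fractions.

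Now follow a path or cycle in one direction, starting from an inner edge or from an end of a path. Suppose this walk reaches an outer edge before reaching $\bot$. It then goes from a landmark with $d\le kH$ to one with $d\ge(k+1)H$, and $d$ changes by at most one per step. It therefore passes $H$ distinct landmarks with $d=kH+1,\dots,(k+1)H$. The starting piece extends to the outer edge in this direction only if none of them is in $P_1$, which has probability $(1-\eta)^H$.

A piece through a given inner edge is discarded only if one of four such events occurs: two directions from that edge, and two ends of the path. The end pieces are discarded only if one of two such events occurs. Since $\varphi^2\le\varphi$,

$$\mathbb E\varphi_{c,j}^2\le\delta\ \text{ for inner }c,\qquad \mathbb E\|z'\|^2\le\delta\|z\|^2.\tag{6}$$

Write $\theta'=\theta^{(1)}-\theta^{(2)}$, where $\theta^{(2)}$ equals $\theta-\theta'$ on inner edges and zero elsewhere. Then $\theta^{(1)}$ equals $\theta$ on inner edges, $\theta'$ on band edges, and zero on outer edges. For each edge, let $\hat w_c=\lambda_{\min}(\hat W_c)$. For every vector $y$,

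$$y^\top\hat W_c^{-1}y\ \le\ \|y\|^2/\hat w_c\ \le\ \chi\,y^\top\hat W_c^{-1}y.$$

Applying this on the band edges and on the inner edges, respectively, gives

$$\mathcal E(\theta^{(1)})\le\Big(1+\frac{\chi-1}J\Big)\mathcal E(\theta)\le(1+\eta)\mathcal E(\theta),\qquad \mathbb E\,\mathcal E(\theta^{(2)})\le\chi\delta\,\mathcal E(\theta).\tag{7}$$

**Step 3: rerouting the leftover.** Let $w_{xy}$ be the sum of $\hat w_c$ over the edges between $x$ and $y$. Put

$$\sigma_u=w_{u\bot}+\sum_{y\in P_2\setminus\{v\}}w_{uy},\qquad \sigma_v=w_{v\bot}+\sum_{y\in P_2\setminus\{u\}}w_{vy}.$$

Send a fraction $\omega$ of $z'$ along the $u$–$v$ edges. Send the rest out of $u$ along the edges counted in $\sigma_u$, and into $v$ along the edges counted in $\sigma_v$. Within each of these three disjoint edge sets, split the flow in proportion to $\hat w_c$.

This is a $(P_2,z')$-flow $\theta''$ on edges of level zero. With the best $\omega$,

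$$\mathcal E(\theta'')\le\|z'\|^2\min_\omega\Big[\frac{\omega^2}{w_{uv}}+(1-\omega)^2\Big(\frac1{\sigma_u}+\frac1{\sigma_v}\Big)\Big]\le\|z'\|^2\zeta_t,\tag{8}$$

where

$$\zeta_t=\frac1{w_{uv}+\sigma_u}+\frac1{w_{uv}+\sigma_v}.$$

Indeed, the minimum is $x/(1+w_{uv}x)$ at $x=1/\sigma_u+1/\sigma_v$, and this function of $x$ is subadditive.

The sum $\theta'+\theta''$ is a $(P,z)$-flow on edges of level less than $r$. Since $\sqrt{\mathcal E}$ is a norm and $2(1+1/\eta)\le4/\eta$,

$$z^\top\tilde R_tz\le(1+\eta)\mathcal E(\theta^{(1)})+\frac4\eta\big[\mathcal E(\theta^{(2)})+\mathcal E(\theta'')\big].$$

The vector $z'$ depends only on $P_1$, and $\zeta_t$ depends only on $P_2$. Taking expectations and using (6)–(8), for every $z$, yields

$$\mathbb E\tilde R_t\preceq\Lambda R_t+\frac{4\delta}\eta\,\mathbb E[\zeta_t]\,I_D,\qquad \Lambda=(1+\eta)^2+\frac{4\chi\delta}\eta.\tag{9}$$

**Step 4: the rerouting costs telescope.** For a set of measurements, with weights $w_{xy}$ defined as above, let

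$$\psi=\sum_x\mathbb E\ln\Big(1+\sum_{y\in P_2}\frac{w_{xy}}{w_{x\bot}}\Big).$$

Evaluate $\psi$ on the network of Step 1, and put $w_e=\lambda_{\min}(W_e)$. The quantity $\sigma_u$ is independent of the event $v\in P_2$, and $\sigma_v$ is independent of the event $u\in P_2$. Therefore

$$\frac{d\psi}{dt}=w_e\,\mathbb E\Big[\frac{\mathbf 1_{v\in P_2}}{w_{uv}+\sigma_u}+\frac{\mathbf 1_{u\in P_2}}{w_{uv}+\sigma_v}\Big]=\eta\,w_e\,\mathbb E\zeta_t.$$

Combining this with (5), (9), and ${\rm tr}\,W_e\le D\chi w_e$ gives $g_p(e\,|\,B_r(e,E))\le\Phi(e\,|\,E)$ for

$$\Phi=\Lambda f+\frac{2\delta D\chi}{\eta^2}\,\psi.$$

Clearly $\Phi\ge f$. For the upper bound, take the weights of any measurement set $E$. By the bound on the condition numbers and concavity of the logarithm,

$$f_{\mathcal X\setminus\{x\}}(E)=\frac12\ln\det\Big(I_D+Q_x^{-1}\sum_{c\in E:\,x\in\partial c}W_c\Big)\ge\frac D2\ln\Big(1+\sum_{y\in\mathcal X}\frac{w_{xy}}{\chi w_{x\bot}}\Big)\ge\frac D{2\chi}\ln\Big(1+\sum_{y\in\mathcal X}\frac{w_{xy}}{w_{x\bot}}\Big).$$

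Summing over $x$ and using Lemma 1(c) with $s=2$ gives $D\psi\le2\chi h\le4\chi f$. Hence

$$\Phi\le\big[(1+\eta)^2+12\chi^2\delta/\eta^2\big]f\le(1+4\eta)f.\qquad∎$$

### b) Proof of Theorem 1

We first extend Theorem 2 to pose graphs. Take a uniformly shifted grid of cubes of side $12\lambda/\eta$. Assign each measurement to the cube containing its first endpoint, and let $E^c$ be the part of $E$ assigned to cube $c$.

All poses involved in these measurements lie within $12\lambda/\eta$ of the cube's center. Moving the world origin to that center applies one invertible linear map to every $X_x$, so it changes no $f_P$. A pose $T$ at position $\mathbf t$ satisfies $\|{\rm Ad}(T^{\pm1})\|\le1+\|\mathbf t\|$. In the new frame, these measurements and poses therefore have anisotropy at most $\chi=\chi_0(1+12\lambda/\eta)^4$.

Theorem 2 thus gives a function $\Phi_c$ for each cube. Put $\Phi(E)=\mathbb E\sum_c\Phi_c(E^c)$, where the expectation is over the shift. If $e$ is assigned to $c$, then $B_r(e,E^c)\subseteq B_r(e,E)$. So submodularity gives $g_p(e\,|\,B_r(e,E))\le\Phi(e\,|\,E)$, and subadditivity gives $\Phi\ge f$.

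The expected number of cubes within distance $\lambda$ of a given pose is at most $(1+\eta/6)^3\le1+\eta$. Lemma 1(b) then gives $\Phi\le(1+4\eta)(1+\eta)f$.

For both classes of tasks, (C1) now holds with $\alpha=1-2\eta$ and $\beta=(1+4\eta)(1+\eta)$, and $\alpha/\beta\ge1-7\eta$.

To check (C2), write $a=\{e_1,\dots,e_l\}$ and $E_j=S\cup\{e_1,\dots,e_{j-1}\}$. Each measurement in $B_r(e_j,E_j)$ is reached from $e_j$ in at most $r$ steps between measurements that share a landmark. So it belongs to robot $i$ or to a neighbor of $i$. Hence

$$g_p\big(e_j\,|\,S_{\mathcal N_i}\cup\{e_1,\dots,e_{j-1}\}\big)\le g_p\big(e_j\,|\,B_r(e_j,E_j)\big)\le\Phi(e_j\,|\,E_j).$$

Summing over $j$ gives (C2). By Lemma 2, the ratio is at least

$$(1-7\eta)\gamma_K\ \ge\ 1-\frac1{\mathrm e}-\frac{\epsilon}{\mathrm e}-\frac{7\epsilon}{12}\ \ge\ 1-\frac1{\mathrm e}-\epsilon.\qquad∎$$

### c) Proof of Remark 2

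Add $E_0$ to every global set in the proofs of (C2) and (3), and add the part of $E_0$ known to robot $i$ to every local set. Then (4) holds with $f(O\cup E_0)$ in place of ${\sf OPT}$, and with $\phi_0\ge f(E_0)$. Therefore

$$\mathbb E f(A\cup E_0)\ge(1-7\eta)\big[\gamma_Kf(O\cup E_0)+(1-\gamma_K)f(E_0)\big]\ge(1-1/\mathrm e-\epsilon)f(O\cup E_0)+f(E_0)/\mathrm e.$$

Subtracting $f(E_0)$ proves the claim. ∎

## Appendix III

### a) Proof of Theorem 3(i)

The function $f_{\mathcal X\setminus\{x\}}$ depends only on the measurements whose scope contains $x$. So at depth one, $h(a\,|\,S_{\mathcal N_i})=h(a\,|\,S)$ for all $a$ and $S$ as in (C2). By Lemma 1(c), Lemma 2 applies with $\Phi=h$, $\alpha=1$, and $\beta=s$. ∎

### b) Proof of Theorem 3(ii)

We construct two linear sensor models that agree in every view but have very different ranks. Let $k=4r+3$, $b=\lceil\log_2k\rceil$, and $q=2^t$, where $t$ is a positive multiple of $b$.

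**A locally tree-like layout.** Place a robot at each point $i\in\mathbb F_q^k$, and give it an independent uniformly random line $\ell_i$ through $i$. Consider cycles with $j$ robots and $j$ points in the robot–point incidence graph.

There are at most $q^{kj}$ sequences of points. For each consecutive pair of points, there are $q$ candidate robots, and each has the required line with probability at most $q^{1-k}$. So the expected number of such cycles is at most $q^{2j}$. The sum over $2\le j\le2r+1$ is at most $2q^{4r+2}\le q^k/2$.

Fix an outcome with at most this many short cycles, and delete one robot from each. Then $n\ge q^k/2$ robots remain, and the incidence graph has girth greater than $4r+2$. Hence the robots of any depth-$r$ view, together with the points of their lines, form a tree.

**A rank bound.** Let $M$ be the $0/1$ robot–point incidence matrix. A line is defined by $k-1$ affine equations $\vartheta_l=0$, so its indicator is $F=\prod_l(1-\vartheta_l^{q-1})$. Reduce $F$ to degree at most $q-1$ in each variable. Its total degree is at most $(k-1)(q-1)$.

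In characteristic two, squaring rotates the $t$-bit expansion of every exponent by one place. Since $F^2=F$, the set of monomials of $F$ is closed under this rotation.

Split the bit positions into $t/b$ consecutive blocks. Suppose all $k$ exponents of a monomial of $F$ have only ones in some block. Rotating that block to the top gives a monomial of degree at least $kq(1-2^{-b})\ge(k-1)q$, a contradiction. So all line indicators lie in the span of $q^k(1-2^{-kb})^{t/b}$ monomials. Thus, in characteristic two,

$${\rm rank}\,M\le q^{k-2c_r},\qquad c_r=-\frac{\log_2(1-2^{-kb})}{2b}>0.$$

On the other hand, $i\in\ell_i$ for every robot $i$. So over a large enough finite field $\mathbb F$ of characteristic two, some matrix $M'$ with exactly the support of $M$ has rank $n$.

**The hard tasks.** Let $m=\lceil q^{c_r}\rceil$. The landmarks are $m$ copies of $\mathbb F_q^k$, each with a uniform state in $\mathbb F$. Robot $i$'s footprint consists of the $m$ copies of $\ell_i$. We measure information in units of $\log|\mathbb F|$, so that it equals rank.

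Choose $j^*\in\{1,\dots,m\}$ uniformly. Action $j$ of robot $i$ applies row $i$ of $M$ to copy $j$ if $j\ne j^*$, and row $i$ of $M'$ if $j=j^*$. The scope is $s=q$.

A local query $f_P(S)$ returns a sum of ranks of submatrices whose supports are forests. On a forest, scaling rows and columns turns all nonzero entries into ones. So the answers, and hence the algorithm's output, are independent of $j^*$. Therefore

$$\mathbb E f(A)\le n/m+(m-1)q^{k-2c_r}\le3nq^{-c_r}.$$

Since ${\sf OPT}\ge n$, some value of $j^*$ gives ratio at most $3s^{-c_r}$. ∎

## Appendix IV

### a) Proof of Theorem 4

**Achieving $1/\rho$.** Take optimal weights $y$ in Definition 4, and define the submodular function $F(S)=\sum_Cy_Cf(S_C)$. For $a\in\mathcal V_i$,

$$F(a\,|\,S)=\sum_{C\ni i}y_Cf(a\,|\,S_C)\ge f(a\,|\,S).$$

So $F\ge f$, while $F\le\rho f$ by Lemma 1(b). Maximizing $F$ over joint actions needs only feasible local queries, and it gives ratio $1/\rho$.

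**Achieving $1/(5\sqrt\rho)$.** Let $K=\lceil\sqrt\rho\rceil$. Each robot in turn adds $K$ of its actions greedily with respect to $F$, with repetitions allowed. Call the resulting set $B$. Each of robot $i$'s gains is at least $F(o_i\,|\,B)\ge f(o_i\,|\,B)$, so

$${\sf OPT}\le f(B)+F(B)/K.$$

Each robot executes one of its $K$ entries, uniformly and independently. Let $V=\mathbb E f(A)$. Telescoping over the robots and using submodularity gives

$$KV\ge\mathbb E\sum_{a\in B}f(a\,|\,A).\tag{10}$$

The right side is at least $f(B)-V$, so $f(B)\le(K+1)V$. It is also at least $\mathbb E\sum_Cy_Cf(B_C\,|\,A)$, and

$$f(B_C\,|\,A)\ge I(X_{L(C)};Y_{B_C}\,|\,Y_A)\ge f(B_C)-I(X_{L(C)};Y_A).$$

With (10) and Lemma 1(b), this gives $F(B)\le(K+\rho)V$. Since $\rho\ge1$,

$${\sf OPT}\le(K+2+\rho/K)V\le5\sqrt\rho\,V.$$

**Impossibility.** By linear-programming duality, there are rational numbers $\mu_i$ and $\nu_x\ge0$ such that

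$$\mu(C)\le\nu(L(C))\ \text{ for every subset }C\text{ of a view},\qquad \mu(\mathcal N)=\rho\,\nu(\mathcal X)>0.\tag{11}$$

We may take $\mu\ge0$, because the family is closed under subsets. After scaling, all these numbers are integers.

Consider matrices $M$ with $\mu_i$ rows for robot $i$ and $\nu_x$ columns for landmark $x$, where robot $i$'s block $M_i$ is supported on the columns of $L_i$. By (11) and Hall's theorem, the rows of each view can be matched to distinct permitted columns. So each view has a maximal minor that is a nonzero polynomial in the entries. Over a large enough finite field $\mathbb F$, choose the entries so that none of these minors vanishes. The rows of each view are then linearly independent.

Let landmark $x$ hold $m$ independent uniform vectors $X_x^1,\dots,X_x^m\in\mathbb F^{\nu_x}$. Let robot $i$'s private landmark also hold an independent uniform $Z_i\in\mathbb F^{\mu_i}$. Choose $j^*\in\{1,\dots,m\}$ uniformly, and let action $j^*$ of robot $i$ return $Z_i$. In units of $\log|\mathbb F|$, we have ${\sf OPT}\ge\mu(\mathcal N)$.

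For (i), let every other action of robot $i$ return $M_iX^1$. Every feasible local query returns $\sum_i\mu_i|S\cap\mathcal V_i|$, so the output is independent of $j^*$. Hence $\mathbb E f(A)\le\mu(\mathcal N)/m+\nu(\mathcal X)$. The ratio is at most $1/m+1/\rho$, and $m$ is arbitrary.

For (ii), let action $j\ne j^*$ return $M_iX^j$. Now every local query returns $\sum_i\mu_i|S\cap\mathcal V_i|$. The ratio is at most $1/m+(m-1)/\rho$, which is at most $2/\sqrt\rho$ for $m=\lceil\sqrt\rho\rceil$.

**The bound for RAG.** In RAG, robot $i$ selects $a_i$ to maximize $f(\cdot\,|\,A_{\mathcal I_i})$, where $\mathcal I_i$ is the set of neighbors whose selections it has received. With ties broken by robot index, two mutual neighbors never select in the same iteration, and the later one has received the earlier one's action.

Number the robots by selection time, and take weights $y$ that attain $\bar\rho$. Then

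$$\begin{aligned}{\sf OPT}-f(A)&\le\sum_if(o_i\,|\,A_{\mathcal I_i})\le\sum_if(a_i\,|\,A_{\mathcal I_i})\\&\le\sum_Cy_C\sum_{i\in C}f\big(a_i\,|\,A_{\{j\in C:\,j<i\}}\big)=\sum_Cy_Cf(A_C)\le\bar\rho f(A).\qquad∎\end{aligned}$$

### b) Proof of Theorem 5

**The bound on $\rho$.** Take $\mu,\nu\ge0$ as in (11), and repeat the following while a robot with positive weight remains. Pick the remaining robot with the largest $\mu_i$, and let $B_j$ be the set of remaining robots within distance $j$ of it in $\Gamma$. Since $\mu(B_{r+1})\le n\mu(B_0)$, some $j\le r$ satisfies $\mu(B_{j+1})\le n^{1/(r+1)}\mu(B_j)$. Record $B_j$ and delete $B_{j+1}$.

Each recorded set lies in a view, and different recorded sets have disjoint footprints. By (11), $\mu(\mathcal N)\le n^{1/(r+1)}\nu(\mathcal X)$, so $\rho\le n^{1/(r+1)}$.

**The hard layouts.** We use the standard high-girth bound from Erdős's deletion method [28]. There is an absolute $c>0$ such that, for all $r\ge1$ and $N\ge2$, some bipartite graph on $N$ vertices has girth at least $2r+2$ and at least $cN^{1+1/(2r-1)}$ edges. So there is a graph $G$ of such girth with $n$ edges and $N=O(n^{1-1/(2r)})$ vertices.

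The robots are the edges of $G$. The landmarks are $m$ copies of each vertex, together with two private landmarks per robot. A robot's footprint consists of its private landmarks and all copies of its endpoints. Thus $\Gamma$ is the line graph of $G$.

Every depth-$r$ view is a tree in $G$. Otherwise, breadth-first search from its central edge would find a cycle of length at most $2r+1$.

**Part (i).** Let the landmarks be uniform bits, and choose $j^*$ uniformly. Action $j^*$ returns the parity of the robot's private pair. Action $j\ne j^*$ returns the parity of its edge's endpoints. For algorithms with feasible queries, these endpoints are taken in copy $1$. For unrestricted algorithms, they are taken in copy $j$.

Parities along a forest are independent uniform bits. So every permitted query returns $|S|$ bits, and the output is independent of $j^*$. Also, ${\sf OPT}=n$ bits.

With feasible queries, the ratio is at most $1/m+N/n$, and we take $m=n$. With unrestricted queries, it is at most $1/m+(m-1)N/n$, and we take $m=\lceil\sqrt{n/N}\rceil$. The resulting bounds are $2N/n$ and $2\sqrt{N/n}$.

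**Part (ii).** Replace the bits by standard Gaussians, and the parities by differences with noise precision $w$. Then $f(S)=\frac12\ln\det(I+w\mathcal L_S)$, where $\mathcal L_S$ is the Laplacian of the measured pairs.

As $w\to\infty$, the quantity $f(S)/(\frac12\ln w)$ tends to ${\rm rank}\,\mathcal L_S$, which is the value of $S$ in the parity task. For large $w$, the parity answers multiplied by $\frac12\ln w$ are therefore all accurate to within $1\pm\xi$. The bounds of part (i) follow.

For RAG with exact evaluations, give each robot two actions: its edge of $G$ with precision $w^2$, and its private pair with precision $w$. Because views are trees, the local gains of these actions are $(1+o(1))\ln w$ and $(\frac12+o(1))\ln w$, whatever the neighbors have selected. So for large $w$, every robot selects its edge, and $f(A)\le N\ln w$. The private pairs give ${\sf OPT}\ge\frac n2\ln w$. The ratio is at most $2N/n=O(n^{-1/(2r)})$. ∎

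## References

[1] N. Atanasov, J. Le Ny, K. Daniilidis, and G. J. Pappas, "Decentralized active information acquisition: Theory and application to multi-robot SLAM," *ICRA*, 2015.

[2] Z. Xu, S. S. Garimella, and V. Tzoumas, "Communication- and computation-efficient distributed submodular optimization in robot mesh networks," arXiv:2407.10382, 2024.

[3] M. L. Fisher, G. L. Nemhauser, and L. A. Wolsey, "An analysis of approximations for maximizing submodular set functions—II," *Math. Programming Study*, 1978.

[4] G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák, "Maximizing a monotone submodular function subject to a matroid constraint," *SIAM J. Comput.*, 2011.

[5] A. Robey et al., "Optimal algorithms for submodular maximization with distributed constraints," arXiv:1909.13676, 2019.

[6] N. Rezazadeh and S. S. Kia, "Distributed strategy selection: A submodular set function maximization approach," *Automatica*, 2023.

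[7] K. Khosoussi, G. S. Sukhatme, S. Huang, and G. Dissanayake, "Designing sparse reliable pose-graph SLAM: A graph-theoretic approach," arXiv:1611.00889, 2016.

[8] B. Gharesifard and S. L. Smith, "Distributed submodular maximization with limited information," arXiv:1706.04082, 2017.

[9] D. Grimsman, M. S. Ali, J. P. Hespanha, and J. R. Marden, "The impact of information in greedy submodular maximization," arXiv:1807.10639, 2018.

[10] M. Corah and N. Michael, "Distributed submodular maximization on partition matroids for planning on large sensor networks," *CDC*, 2018.

[11] Z. Xu and V. Tzoumas, "Self-configurable mesh-networks for scalable distributed submodular bandit optimization," arXiv:2602.19366, 2026.

[12] M. Corah and N. Michael, "Scalable distributed planning for multi-robot, multi-target tracking," *IROS*, 2021.

[13] A. Krause, C. Guestrin, A. Gupta, and J. Kleinberg, "Near-optimal sensor placements: Maximizing information while minimizing communication cost," *IPSN*, 2006.

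[14] A. V. Vecchia, "Estimation and model identification for continuous spatial processes," *J. Roy. Statist. Soc. B*, 1988.

[15] S. Demko, W. F. Moss, and P. W. Smith, "Decay rates for inverses of band matrices," *Math. Comp.*, 1984.

[16] R. Lyons, "Asymptotic enumeration of spanning trees," *Combin. Probab. Comput.*, 2005.

[17] R. Lyons and S. Oveis Gharan, "Sharp bounds on random walk eigenvalues via spectral embedding," *Int. Math. Res. Not.*, 2018.

[18] A. Montanari, "Estimating random variables from random sparse observations," *Eur. Trans. Telecommun.*, 2008.

[19] M. Streeter, D. Golovin, and A. Krause, "Online learning of assignments," *NIPS*, 2009.

[20] M. Madiman and P. Tetali, "Information inequalities for joint distributions, with interpretations and applications," *IEEE Trans. Inf. Theory*, 2010.

[21] S. Verdú and T. Weissman, "The information lost in erasures," *IEEE Trans. Inf. Theory*, 2008.

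[22] R. Lyons and Y. Peres, *Probability on Trees and Networks*, Cambridge University Press, 2016.

[23] B. Awerbuch, "Complexity of network synchronization," *J. ACM*, 1985.

[24] D. Ornstein and B. Weiss, "Entropy and isomorphism theorems for actions of amenable groups," *J. Analyse Math.*, 1987.

[25] A. Guo, S. Kopparty, and M. Sudan, "New affine-invariant codes from lifting," *ITCS*, 2013.

[26] U. Feige, "A threshold of ln n for approximating set cover," *J. ACM*, 1998.

[27] L. Barenboim, M. Elkin, and F. Kuhn, "Distributed (Δ+1)-coloring in linear (in Δ) time," *SIAM J. Comput.*, 2014.

[28] P. Erdős, "Graph theory and probability," *Canad. J. Math.*, 1959.
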